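# The central limit theorem for slowly cooled momentum SGD: true in dimension two, generically false from dimension three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study momentum SGD and Nesterov accelerated SGD with learning rates $\alpha_k$, vanishing damping $\mu_k$ and vanishing temperature $\beta_k=\alpha_k/\mu_k$. We determine, among slowly varying schedules, exactly when the central limit theorem (CLT) predicted by linearization holds for a generic smooth strongly convex objective. In dimension two it holds for every such schedule, however slow. In dimension three and higher, with anisotropic noise, it holds generically if and only if $\mu_k$ is bounded below by a power of $\beta_k$. For all other schedules, including logarithmic annealing, the only possible limit for a generic objective is an equipartition law, which depends on the noise covariance only through its trace. The positive result comes from KAM tori and the negative result from Arnold's instability mechanism.

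## 1 Introduction

Let $f=S^{-1}\sum_{i=1}^S f_i$ be a smooth strongly convex function on $\mathbb R^d$ with minimizer at the origin. To minimize it from sampled gradients, one may run
$$
v_k=(1-\alpha_k\mu_k)v_{k-1}-\alpha_k\nabla f(y_{k-1})+\alpha_k\xi_k,\qquad x_k=x_{k-1}+\alpha_kv_k. \tag{1.1}
$$
Here $\xi_k$ is the sampling noise and $y_{k-1}=x_{k-1}+\vartheta_k\alpha_kv_{k-1}$, with $\{\vartheta_k\}$ deterministic and bounded. The choice $\vartheta_k=0$ gives momentum SGD, and $\vartheta_k=1-\alpha_k\mu_k$ gives Nesterov's method. We write $Z_k=(x_k,v_k)$ and call $\beta_k=\alpha_k/\mu_k$ the *temperature*.

With non-vanishing damping, the fluctuations of $Z_k$ are those of the linearized recursion [1, 2, 3]. Limit theorems are also known for a fixed momentum coefficient [4, 5] and for averaged iterates with growing momentum [6]. Li, Xiao and Yang [1] considered the last iterate when $\mu_k\to0$. Let $A=\nabla^2f(0)$ and let $\Sigma$ be the noise covariance at the minimizer. Theorem 4.3 of [1] allows $\beta_k$ to vanish arbitrarily slowly. For commuting $A$ and $\Sigma$ it asserts
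$$
\frac{Z_n}{\sqrt{\beta_n}}\Rightarrow N(0,W^*),\qquad W^*=\frac12\begin{pmatrix}A^{-1}\bar\Sigma&0\\0&\bar\Sigma\end{pmatrix}, \tag{1.2}
$$
with $\bar\Sigma=\Sigma$. For general $\Sigma$ and $A$ with simple spectrum, we let $\bar\Sigma$ be the diagonal part of $\Sigma$ in the eigenbasis of $A$.

The proof in [1] is given for quadratic $f$, and the nonlinear case is treated by analogy. However, the nonlinear remainder has size $\beta_k$ and accumulates over a time $1/\mu_k$. A direct estimate therefore needs $\beta_k\ll\mu_k^2$. For slower cooling, the answer depends on whether the frictionless motion $\ddot x=-\nabla f(x)$ can pass energy between the eigendirections of $A$.

Our purpose is to decide when (1.2) holds for a generic objective. Call a schedule *polynomial* if $\mu_k\ge\beta_k^{m_0}$ for some integer $m_0\ge1$ and all large $k$. There are two main contributions.

1. *CLT for every schedule in dimension two.* For $d=2$, (1.2) holds for all schedules under an open and dense condition on the first four derivatives of $f$ at the origin (Theorem 3.1).

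2. *Generic failure in dimension three and higher.* Let $d\ge3$ and fix any non-polynomial schedule, for example one with $\beta_k\sim1/\log k$. For a residual set of objectives, the only possible limit of $Z_n/\sqrt{\beta_n}$ is $N(0,W^{\rm eq})$, where
$$
W^{\rm eq}=\frac{\operatorname{tr}\Sigma}{2d}\begin{pmatrix}A^{-1}&0\\0&\mathrm{Id}\end{pmatrix} \tag{1.3}
$$
(Theorem 4.1). For some explicit schedules there is generically no limit at all (Corollary 4.1). In particular, the covariance statement in [1, Theorem 4.3] is false in the stated generality.

For polynomial schedules, (1.2) follows generically from a standard normal form argument, which we include to mark the boundary. Altogether, if $\Sigma$ is not a multiple of the identity, **the CLT (1.2) holds for generic $f$ if and only if $d\le2$ or the schedule is polynomial.**

The closest probabilistic results are averaging theorems for weakly damped integrable or linear systems [7, 8, 9]. There the non-integrable part is no stronger than the friction, whereas here it can be stronger by more than any power. The role of $H^1$ first integrals in large-drift limits comes from [10, 11]. Our perturbation splits a separatrix and vanishes near the hyperbolic cylinder, as in Arnold's example [12]. Unstable orbits near elliptic fixed points were studied in [13, 14]. Individual orbits do not determine a law, so we prove an integral identity on the lobes between the split separatrices, objects familiar from transport theory [15].

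Section 2 gives the assumptions and basic lemmas. Sections 3 and 4 prove the positive and negative results, and Section 5 concludes. The stochastic estimates are proved in the Appendix.

## 2 Assumptions and Lemmas

Assumptions (A1)–(A4) below are in force throughout.

**Assumption 1.** Conditions on the schedule.

- (A1) (**Divergence**) $\mu_k\to0$, $\beta_k\to0$ and $\sum_k\alpha_k\mu_k=\infty$.
- (A2) (**Slow variation**) $\mu_{k+1}/\mu_k=1+O(\alpha_k\mu_k)$ and $\beta_{k+1}/\beta_k=1+o(\alpha_k\mu_k)$.

Here are three examples, of which only the first is polynomial:

1) $\alpha_k=k^{-a}$ and $\mu_k=k^{-b}$, with $0<b<a$ and $a+b<1$;
2) $\mu_k=k^{-1/4}$ and $\beta_k=\exp(-\sqrt{\log k})$;
3) $\mu_k=k^{-1/4}$ and $\beta_k=1/\log(k+2)$, the cooling rate of simulated annealing.

**Assumption 2.** Conditions on the noise and the objective.

- (A3) (**Noise**) $\xi_k=\xi(y_{k-1},s_k)$, where the $s_k$ are i.i.d. and independent of $Z_0\in L^2$. We have $\mathbb E\xi(x,s_1)=0$, the vectors $\xi(0,s)$ are bounded, and the maps $\xi(\cdot,s)$ are uniformly Lipschitz. The matrix $\Sigma(x)=\operatorname{Cov}\xi(x,s_1)$ is smooth near $0$, and $\Sigma=\Sigma(0)\succ0$.
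- (A4) (**Objective**) $f$ belongs to the set $\mathcal F$ of smooth strongly convex functions with $f(0)=0$, $\nabla f(0)=0$ and $\sup|\nabla^jf|<\infty$ for every $j\ge2$.

These seminorms make $\mathcal F$ an open subset of a Fréchet space, hence a Baire space. A property is *generic* if it holds on a residual set, that is, on a countable intersection of open dense sets. When $f$ varies, $\xi$ stays fixed. For a finite sum, this means adding the same function to every $f_i$.

Let $\omega_j^2$ be the eigenvalues of $A$, with $\omega_j>0$, and use its eigenbasis. For $\epsilon>0$ put
$$
U(x)=\epsilon^{-2}f(\epsilon x),\qquad H=\tfrac12|v|^2+U(x),\qquad X_H=v\cdot\nabla_x-\nabla U\cdot\nabla_v .
$$
Define actions and angles by $x_j=\sqrt{2I_j/\omega_j}\cos\theta_j$ and $v_j=-\sqrt{2I_j\omega_j}\sin\theta_j$. Then $H\to H_0=\omega\cdot I$ as $\epsilon\to0$. A *resonance of order* $|\ell|=\sum_j|\ell_j|$ is a nonzero $\ell\in\mathbb Z^d$ with $\ell\cdot\omega=0$.

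The first lemma is the classical resonant normal form [16], with the formal series summed by Borel's lemma.

**Lemma 2.1** (Normal form). *Let $H$ be smooth in $(z,\epsilon)$, with Taylor series $H_0+\sum_{j\ge1}\epsilon^jH_j$, where $H_j$ is a polynomial of degree at most $j+2$. On any ball there are symplectic maps $\Phi_\epsilon$, smooth in $\epsilon$ and with $\Phi_0=\mathrm{id}$, such that*
$$H\circ\Phi_\epsilon=\mathcal H+O(\epsilon^\infty)\quad\text{in } C^\infty.$$
*Here $\mathcal H$ is smooth in $(z,\epsilon)$ and invariant under the flow of $H_0$. Its coefficient of order $\epsilon^j$ has degree at most $j+2$. It equals the flow average of $H_j$ plus terms determined by $H_1,\dots,H_{j-1}$.*

If there is no resonance of order at most $m$, every invariant polynomial of degree at most $m$ is a function of $I$. For $m=4$ this gives
$$
\mathcal H=\omega\cdot I+\tfrac12\epsilon^2I^TMI+O(\epsilon^3), \tag{2.1}
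$$
where the symmetric matrix $M$ depends continuously on the 4-jet of $f$ at $0$.

**Assumption 3.** Nondegeneracy, used only where stated.

- (A5) (**Twist**) There is no resonance of order at most $4$, and the form $M$ is nondegenerate both on $\mathbb R^d$ and on $\omega^\perp$.

Adding $\sum c_{ij}x_i^2x_j^2$ to $f$ near $0$ changes $M$ by an arbitrary symmetric matrix. Hence (A5) is open and dense.

**Lemma 2.2** (KAM theorem, Pöschel [17]). *Let $d=2$. Fix an invertible symmetric $M$, a number $\gamma>0$ and bounded open sets $\mathcal D'\Subset\mathcal D\subset\mathbb R^2$. Consider the Hamiltonians $b_\epsilon\cdot I+\frac12I^TMI+P_\epsilon$, where $b_\epsilon$ is arbitrary and $P_\epsilon\to0$ in $C^\infty(\mathcal D\times\mathbb T^2)$. For small $\epsilon$ there are embeddings $\Psi_\epsilon\to\mathrm{id}$ in $C^1(\mathcal D'\times\mathbb T^2)$ such that $\Psi_\epsilon(\{I\}\times\mathbb T^2)$ is invariant whenever $|n\cdot(b_\epsilon+MI)|\ge\gamma|n|^{-2}$ for all $n\in\mathbb Z^2\setminus\{0\}$.*

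We next compare (1.1) with a diffusion. A *window of length $T$* is a range $n_0\le k\le n$ with $n\to\infty$ and $\sum_{n_0<k\le n}\alpha_k\mu_k\to T$. On a window we set
$$\epsilon=\sqrt{\beta_n},\qquad \mu=\mu_n,\qquad t_k=\sum_{n_0<i\le k}\alpha_i .$$
Let $\mu(t)=\mu_k$ and $\beta(t)=\beta_k$ on $(t_{k-1},t_k]$, and define the *slow time* by $d\tau=\mu(t)dt$. By (A2), $\beta(t)/\epsilon^2\to1$ uniformly. Also, $\mu(t)$ changes by a bounded factor per unit of slow time, and its total variation is $O_T(\mu)$.

Fix a smooth compactly supported map $\iota$ that equals the identity near $0$. We choose its range in a small closed ball on which $\Sigma(\cdot)$ is smooth and positive definite. Put $\Sigma_t(x)=\epsilon^{-2}\beta(t)\Sigma(\iota(\epsilon x))$, and let $z_t=(x,v)$ solve
$$
dx=v\,dt,\qquad dv=-\nabla U(x)dt-\mu(t)v\,dt+(\mu(t)\Sigma_t(x))^{1/2}dB_t. \tag{2.2}
$$
Its initial value is $Z_{n_0}/\epsilon$ plus an independent $N(0,\mu^2\mathrm{Id})$ vector. Its generator is $X_H+\mu(t)\mathcal L_t$, where $\mathcal L_t=-v\cdot\nabla_v+\frac12\Sigma_t:\nabla_v^2$. We denote its density by $\rho_t$.

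**Lemma 2.3** (Diffusion approximation). *We have $\mathbb E|Z_k|^2\le C\beta_k$. On windows of any fixed length, $\mathbb E|z_t|^2\le C$ for large $n$, and*
$$\max_k\ \sup_{t_{k-1}\le t\le t_k}\operatorname{dist}\big(\operatorname{Law}(Z_k/\epsilon),\rho_t\big)\to0 .$$

**Lemma 2.4** (Uniform regularity). *For large $n$, on every slow-time interval of length one that starts at or after $\tau=1$,*
$$\int\|\rho_t\|_{H^1}^2\,d\tau\le C .$$

In both lemmas $C$ is independent of $T$. All estimates are uniform over objectives with common bounds on $\nabla^2f$, $(\nabla^2f)^{-1}$ and $\nabla^3f$. The proofs are in Sections 6.1 and 6.2.

**Notational convention.** The metric $\operatorname{dist}$ is the bounded Lipschitz distance, and $\|\cdot\|$ is the Lebesgue $L^2$ norm. The positive constants $c,C$ may change from line to line. We write $O(\epsilon^\infty)$ for a quantity that is $O(\epsilon^j)$ for every $j$.

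## 3 CLT in low dimension and for polynomial schedules

**Theorem 3.1.** *The convergence (1.2) holds in each of the following cases:*

- *(a) $d=1$;*
- *(b) $d=2$ and (A5) holds;*
- *(c) $\mu_k\ge\beta_k^{m_0}$ for large $k$, and there is no resonance of order at most $2m_0+2$.*

The density of $N(0,W^*)$ is $\pi\propto e^{-Q}$, where $Q=\sum_j2\omega_jI_j/\Sigma_{jj}$. The proof rests on the following criterion, established in Section 6.3.

**Lemma 3.1.** *Let $A$ have simple spectrum, and put $\epsilon=\sqrt{\beta_n}$. Suppose that on every ball $B$ there are Lipschitz functions $Q_n$ that converge to $Q$ uniformly and in $H^1(B)$, and satisfy $\|X_HQ_n\|_{L^1(B)}=o(\mu_n)$. Then (1.2) holds.*

*Proof of Theorem 3.1.* In case (a), take $Q_n=2H/\Sigma$. In case (c), take $Q_n=Q\circ\Phi_\epsilon^{-1}$. The coefficients of $\mathcal H$ up to order $2m_0$ depend only on $I$, so $X_HQ_n=O(\epsilon^{2m_0+1})=o(\mu_n)$.

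In case (b) there is no lower bound on $\mu_n$, so we construct exact first integrals.

**Step 1.** A first integral away from the axes.

Fix $\eta>0$ and let $\mathcal O=\{z\in B:\omega_1I_1>\eta/2,\ \omega_2I_2>\eta/2\}$. After division by $\epsilon^2$, (2.1) has the form required in Lemma 2.2, with frequency $\Omega=\epsilon^{-2}\omega+MI$. In $C^1$,
$$
l_\epsilon(I):=\epsilon^{-2}\Big(\frac{\Omega_1}{\Omega_2}-\frac{\omega_1}{\omega_2}\Big)\longrightarrow l(I):=\omega_2^{-2}(\omega_2,-\omega_1)MI .
$$
By (A5), the linear functions $l$ and $\omega\cdot I$ are independent.

Let $\mathcal C$ be the set of $s\in\mathbb R$ such that
$$|n_1(\omega_1/\omega_2+\epsilon^2s)+n_2|\ge\gamma\epsilon^2|n|^{-2}\quad\text{for all } n\ne0.$$
In a fixed bounded interval, its complement has measure at most $C\gamma\sum_{n_1\ge1}n_1\cdot n_1^{-3}\le C\gamma$. If $l_\epsilon(I)\in\mathcal C$, then $|n\cdot\Omega|\ge\frac12\omega_2\gamma|n|^{-2}$.

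Lemma 2.2 therefore gives functions $\hat I_\epsilon\to I$ in $C^1(\mathcal O)$ such that $X_H\hat I_\epsilon=0$ wherever $l_\epsilon(\hat I_\epsilon)\in\mathcal C$. Set
$$L_\epsilon=F(l_\epsilon(\hat I_\epsilon)),\qquad F(s)=\int_0^s1_{\mathcal C}.$$
This function is Lipschitz, and $X_HL_\epsilon=0$ almost everywhere. Its distance from $l$, both uniformly and in $H^1(\mathcal O)$, is at most $C\sqrt\gamma+o(1)$. Letting $\gamma\to0$ slowly, we obtain $L_\epsilon\to l$ in both senses.

**Step 2.** Extension to the whole ball.

Write $\omega_1I_1=c_1H_0+c_2l$, and put $E_\epsilon=c_1H+c_2L_\epsilon$. Consider
$$\min\{\max\{E_\epsilon,\eta\},\,H-\eta\}.$$
For small $\epsilon$ this equals $\min\{\eta,H-\eta\}$ where $\omega_1I_1<3\eta/4$, and it equals $H-\eta$ where $\omega_2I_2<3\eta/4$. These formulas agree on their overlap, so they extend it to a Lipschitz first integral on $B$.

Let $\epsilon\to0$ and then $\eta\to0$. The extension tends to $\omega_1I_1$ uniformly and in $H^1(B)$. Since $Q$ is a linear combination of $\omega_1I_1$ and $H_0$, a diagonal choice gives $Q_n\to Q$ with $X_HQ_n=0$. Lemma 3.1 now applies. ∎

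**Remark 3.1.** Case (b) permits resonances of every order above four, as well as Liouville frequencies. The failure in the next section is therefore not caused by the arithmetic of $\omega$ alone.

## 4 Failure of the CLT in dimension three and higher

**Theorem 4.1.** *Let $d\ge3$, and suppose the schedule is not polynomial. There is a residual set $\mathcal R\subset\mathcal F$ with the following property: if $f\in\mathcal R$ and $Z_n/\sqrt{\beta_n}$ converges in distribution, then the limit is $N(0,W^{\rm eq})$. Consequently, if $\Sigma$ is not a multiple of the identity, (1.2) fails for generic $f$.*

The proof relies on a deterministic lemma. Call $f$ *simply resonant* if:

- its resonances are exactly the nonzero multiples of one vector $\ell$, and $m=|\ell|\ge5$ is odd;
- $\det M\ne0$ and $\ell^TM\ell\ne0$;
- $c_1\ne0$ in the first angle-dependent term of $\mathcal H$, which has the form
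$$\epsilon^{m-2}\prod_jI_j^{|\ell_j|/2}\,\big(c_1\cos(\ell\cdot\theta)+c_2\sin(\ell\cdot\theta)\big).$$

Adding $t\prod_jx_j^{|\ell_j|}$ to $f$ near $0$ changes $c_1$ by a nonzero multiple of $t$. So the last condition can be arranged by an arbitrarily small perturbation.

**Lemma 4.1.** *Let $f$ be simply resonant. Let $\mathcal D\Subset(0,\infty)^d$ be an open ball, let $I_0\in\mathcal D$, and put*
$$\Pi=\{I:\ell^TM(I-I_0)=0\}.$$
*Let $\epsilon\to0$ along a sequence, with $0<\mu=O(\epsilon^\infty)$. Then there are $f_\epsilon\to f$ in $\mathcal F$ with the following property.*

*Form $H$ from $f_\epsilon$ at scale $\epsilon$. Suppose that smooth functions $\rho_\epsilon$ converge weakly to $\rho$ in $H^1$, and that $\|X_H\rho_\epsilon\|_{L^2(B)}=O(\sqrt\mu)$ on each ball $B$. Let $\bar\rho(I)$ be the average of $\rho$ over the angles. Then the trace of $\bar\rho$ on $\Pi\cap\mathcal D$ has zero derivative along every vector orthogonal to both $\omega$ and $M\ell$.*

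Thus a $C^\infty$-small change of the objective flattens the density along $\Pi$ on each energy level. Although $\Pi$ has measure zero, traces are controlled by the $H^1$ norm, so this constraint survives in the limit.

### 4.1 Proof of Theorem 4.1

**Step 1.** The residual set.

Let $\nu_n(f)$ be the law of $Z_n/\sqrt{\beta_n}$. It is continuous in $f$, so the sets
$$F_{N,j}=\{f:\operatorname{dist}(\nu_n(f),\nu_{n'}(f))\le1/j\ \text{ for all }n,n'\ge N\}$$
are closed, and their boundaries are nowhere dense. Let $\mathcal R$ consist of those $f$ that lie on none of these boundaries, satisfy (A5) and have no resonance. This set is residual.

Suppose $f\in\mathcal R$ and $\nu_n(f)\to\nu$. For each $j$, the point $f$ belongs to some $F_{N,j}$, and hence to its interior. Since $\nu_N$ is continuous, it follows that
$$
\nu_n(g)\to\nu\qquad\text{as } g\to f \text{ and } n\to\infty \text{ jointly}. \tag{4.1}
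$$

**Step 2.** Resonant approximations.

Fix a unit vector $\hat\ell\perp\omega$ with $\hat\ell^TM\hat\ell\ne0$, a ball $\mathcal D\Subset(0,\infty)^d$ and a point $I_0\in\mathcal D$. Choose integer vectors $\ell^i$ with odd coordinate sum whose directions tend to $\hat\ell$. Dividing by the greatest common divisor keeps the sum odd, so we may take them primitive. Since $\omega$ has no resonance, $|\ell^i|\to\infty$.

Choose $\omega^i\to\omega$ whose only resonances are the multiples of $\ell^i$. By changing the eigenvalues of $A$ and then $c_1$, we obtain simply resonant objectives $f^i\to f$. Their hyperplanes $\Pi^i$ through $I_0$ converge to $\Pi=\{\hat\ell^TM(I-I_0)=0\}$.

The schedule is not polynomial, so along some subsequence $\mu_n=O(\beta_n^\infty)$. Fix $i$ and take windows of length $3$ ending at these indices. On each, run (1.1) and (2.2) for the objective $f^i_\epsilon$ supplied by Lemma 4.1.

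Average $\rho_t$ over the times with $1\le\tau\le2$, an interval of length comparable to $1/\mu$. By Lemma 2.4 the average is bounded in $H^1$. If we use a smooth averaging weight, the Fokker–Planck equation shows that $X_H$ applied to the average is $O(\mu)$ in $H^{-1}_{\rm loc}$.

Now mollify at scale $\sqrt\mu$, and call the result $\rho_\epsilon$. The commutator of $X_H$ with the mollifier is $O(\sqrt\mu)$ from $H^1$ to $L^2$. Hence $\|X_H\rho_\epsilon\|_{L^2(B)}=O(\sqrt\mu)$.

Let $\rho^i$ be a weak $H^1$ limit point of $\rho_\epsilon$. It satisfies the conclusion of Lemma 4.1, it is invariant under the linear flow of $f^i$, and $\|\rho^i\|_{H^1}\le C$ uniformly in $i$. By Lemma 2.3 and (4.1), $\operatorname{dist}(\rho^i,\nu)\to0$ as $i\to\infty$.

**Step 3.** The limit depends only on the energy.

By Step 2, $\nu$ has a density $\rho\in H^1$, and $\rho^i\rightharpoonup\rho$. This density is invariant under the flow of $H_0$. As there is no resonance, it is a function of $I$.

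Traces on $\Pi^i$ converge weakly to the trace on $\Pi$. So the trace of $\rho$ on $\Pi\cap\mathcal D$ is annihilated by each $V\perp\omega,M\hat\ell$. Since $I_0$ and $\mathcal D$ were arbitrary, Fubini's theorem gives
$$V\cdot\nabla_I\rho=0\quad\text{on }(0,\infty)^d,\qquad\text{whenever } V\perp\omega,\ M\hat\ell .$$
By (A5), $\omega^\perp$ has an $M$-orthogonal basis of non-isotropic vectors. Because $d\ge3$, this basis has at least two elements. Each of them can serve as $V$ when another serves as $\hat\ell$. Therefore $\rho=R(H_0)$ for some function $R$.

**Step 4.** Identification of the limit.

Take a window for $f$ itself, and apply Itô's formula to $F(H(z_t))$ with $F\in C_c^\infty(\mathbb R)$. The Hamiltonian term vanishes, and all marginals tend to $\nu$. Hence $\int\mathcal L F(H_0)\,d\nu=0$, where $\mathcal L=-v\cdot\nabla_v+\frac12\Sigma:\nabla_v^2$. Integrating by parts,
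$$\int F'(H_0)\big(|v|^2R(H_0)+\tfrac12v^T\Sigma v\,R'(H_0)\big)\,dz=0 .$$
By rotation invariance in $v$, we may replace $v^T\Sigma v$ by $|v|^2\operatorname{tr}\Sigma/d$. Thus $R'=-2dR/\operatorname{tr}\Sigma$, which means $\nu=N(0,W^{\rm eq})$.

Finally, $W^*=W^{\rm eq}$ only if $\Sigma$ has constant diagonal in the eigenbasis of $A$. For non-scalar $\Sigma$ this is a proper analytic condition on the eigenbasis, so it fails on an open dense set. ∎

### 4.2 Proof of Lemma 4.1

In this proof $a\lesssim b$ means $a\le\epsilon^{-C}b$ for small $\epsilon$. A function is *moderate* if it and each of its derivatives are $\lesssim1$. We assume $a_0:=\ell^TM\ell>0$. Otherwise, apply the argument to $-H$ and reverse the sign of the bump in Step 2.

**Step 1.** A pendulum along $\Pi$.

Add $-\epsilon^2\sum_j\omega_j(MI_0)_jx_j^2$ to $f$, and apply Lemma 2.1 to the resulting Hamiltonian. The added term has lower degree than the quartic term, so it does not affect $c_1$ or $c_2$.

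As $\ell$ is primitive, a unimodular change gives action–angle pairs $(p,q)$ and $(J,\phi)\in\mathbb R^{d-1}\times\mathbb T^{d-1}$ with $q=\ell\cdot\theta$. In these variables
$$\mathcal H=\varpi\cdot J+\epsilon^2\mathcal H_1(I,\epsilon)+\epsilon^{m-2}\mathcal H_2(I,q,\epsilon).$$
Here $\varpi\cdot J=\omega\cdot I$, and $\mathcal H_1(I,0)=\frac12(I-I_0)^TM(I-I_0)$ up to a constant.

The equation $\partial_p\mathcal H_1=0$ defines $p=p^*_\epsilon(J)$, and $\Pi=\{p=p_0^*(J)\}$. We let $J$ range over a convex set slightly larger than the one parametrizing $\Pi\cap\mathcal D$, and shrink it slightly when necessary.

Substitute $p=p_\epsilon^*(J)+\epsilon^{(m-4)/2}P$. Then $\mathcal H$ is a function of $J$ plus $\epsilon^{m-2}\mathcal P$, where $\mathcal P$ is smooth in $(P,q,J,\sqrt\epsilon)$ and
$$\mathcal P|_{\epsilon=0}=\tfrac12a_0P^2+b(J)\cos(q-q_0),\qquad b>0 .$$
Because $c_1\ne0$, we have $q_0\notin\pi/2+\pi\mathbb Z$.

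The saddle at $(0,q_0)$ persists, at an angle $q_s(J)\to q_0$. Let $K(J)$ be the value of $\mathcal H$ there. Then
$$
\nabla K\to\varpi\ne0,\qquad \epsilon^{-2}\nabla^2K\to\text{an invertible constant matrix}. \tag{4.2}
$$
The limit is a Schur complement of $M$ in the coordinates $(p,J)$.

On the level $\mathcal H=E$, put $e=E-K(J)$ and $\hat e=\epsilon^{2-m}e$. The separatrix is $\{e=0\}$. By the Morse lemma in $P$, the upper branch of the level is
$$
p=\mathsf p(E,J,q)=p^*_\epsilon(J)+\epsilon^{(m-4)/2}\,Y\big(\sqrt{\hat e+w(q,J)},q,J\big). \tag{4.3}
$$
Here $Y$ and $w$ are smooth uniformly in $\epsilon$, $\partial_1Y\ge c$, and $w$ is comparable to the squared distance from $q$ to $q_s(J)$. On this branch $\dot q>0$ and $d\phi/dq=-\partial_J\mathsf p$.

Choose $\eta_0>0$ so that $[q_0-3\eta_0,q_0+3\eta_0]$ avoids $\pi/2+\pi\mathbb Z$. Put $\mathcal Q=[q_0+\eta_0,q_0+2\pi-\eta_0]$, and let $\mathcal Q_-$ and $\mathcal Q_+$ be its first and last subintervals of length $\eta_0$. For $q\in\mathcal Q$ and $|\hat e|\le c$, the functions $\mathsf p$ and $1/\dot q$ are moderate.

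We *label* each orbit segment over $\mathcal Q$ by its values $(E,J,\ph)$ at $q=q_0+\pi$, where we abbreviate the angle by $\ph=\phi$. The change from $(p,q,J,\phi)$ to $q$ and the labels is moderate, and so is its inverse. From now on $\phi$ denotes the label. On labels we use the bracket
$$\{F,G\}=\partial_\phi F\cdot\partial_JG-\partial_JF\cdot\partial_\phi G\qquad(E\text{ fixed}).$$
Thus $\{F,e\}=-DF$, where $D=\nabla K\cdot\partial_\phi$.

**Step 2.** A small bump at the minimizer.

Let $G_0\ge0$ be smooth, supported in the unit ball and equal to $1$ near $0$. Up to an additive constant, define
$$f_\epsilon(x)=f(x)-\epsilon^2\sum_j\omega_j(MI_0)_jx_j^2+\epsilon^2\delta\,G_0\Big(\frac{x}{\epsilon h}\Big).$$
The radius is $h=\epsilon^{C_0}$, with $C_0$ fixed below.

To choose $\delta$, let $\eta$ be the sum of $\sqrt\mu$ and the $C^1$ norm of the normal form remainder. Then $\eta=O(\epsilon^\infty)$. Set
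$$\log(1/\delta)=\big(\log(1/\epsilon)\log(1/\eta)\big)^{1/2}.$$
This gives $\delta=O(\epsilon^\infty)$ and $\eta=O(\delta^\infty)$. In particular, $f_\epsilon\to f$ in $\mathcal F$.

We call $O(\delta^\infty)$ quantities *negligible*, and put $r=\delta^6$. We continue to write $\rho_\epsilon$ for $\rho_\epsilon\circ\Phi_\epsilon$, which has the same weak limit. With $G=G_0(x\circ\Phi_\epsilon/h)$, the derivative of $\rho_\epsilon$ along the flow of $\mathcal H+\delta G$ is negligible in $L^2$.

On the support of $G$, every $\cos\theta_j$ is $O(\epsilon)$. Since $|\ell|$ is odd, $q$ is then within $O(\epsilon)$ of $\pi/2+\pi\mathbb Z$. Hence $G$ vanishes for $|q-q_0|\le2\eta_0$.

Fix $(E,J)$. On the branch (4.3), $\partial_q\mathsf p=o(1)$. So $x\circ\Phi_\epsilon$, as a function of the angles, is $C^1$-close to $(\sqrt{2I_j/\omega_j}\cos\theta_j)_j$ with constant $I$. It therefore has $2^d$ nondegenerate zeros, and $G$ is supported within $O(h)$ of them. The labels of these zeros are moderate functions of $(E,J)$ that do not involve $h$. For large $C_0$ we obtain:

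> (S) If $J$ ranges over a ball of radius $h$ and $|e|\le h$, then the labels $\phi$ of all segments that meet $\operatorname{supp}G$ lie within $o(1)$ of a set of at most $2^d$ points.

Let $\sigma$ map the label of an orbit of $\mathcal H+\delta G$ over $\mathcal Q_-$ to its label over $\mathcal Q_+$. With $q$ as time, the labels evolve by a Hamiltonian equal to $\delta$ times a moderate function. So $\sigma$ preserves $E$, the bracket and the volume, and $(\sigma-\mathrm{id})/\delta$ is moderate. It is the identity on segments that miss $\operatorname{supp}G$. Integrating $\dot J=-\delta\partial_\phi G$ gives
$$
e':=e\circ\sigma=e+\delta\kappa,\qquad |\kappa-D\mathcal M|\lesssim\delta . \tag{4.4}
$$
Here $\kappa$ is moderate, and $\mathcal M=\int G\,dt\ge0$ is taken along the unperturbed segment.

For each $(E,J)$, some segment passes through $x=0$, and there $\mathcal M\gtrsim1$. Move its label $\phi$ in the direction $-\nabla K$. By (S), within bounded distance we reach a point where $\mathcal M=0$. The mean value theorem gives
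$$
\max_\phi\kappa(E,J,\phi)\gtrsim1\qquad\text{for all }J\text{ and }|e|\le h . \tag{4.5}
$$

**Step 3.** Shear near the separatrix.

Let $u^\pm(E,J,\phi)$ be the average of $\rho_\epsilon$ over $q\in\mathcal Q_\pm$ along the segment with these labels. Then $\|u^\pm\|_{H^1}\lesssim1$.

We integrate the derivative of $\rho_\epsilon$ along orbits, using the Cauchy–Schwarz inequality and the Liouville measure $dt\,dE\,dJ\,d\phi$. Passing through the bump gives
$$
u^-=u^+\circ\sigma+\text{(negligible in }L^2). \tag{4.6}
$$
On the strip $\mathcal S=\{r\le e\le3r\}$, orbits also pass from $\mathcal Q_+$ to $\mathcal Q_-+2\pi$. They do so in time $\lesssim\log(1/r)$ and without meeting the bump. Hence
$$
u^+(E,J,\phi)=u^-(E,J,\phi+\Theta)+\mathcal N,\qquad \Theta=-\partial_J\int_0^{2\pi}\mathsf p\,dq, \tag{4.7}
$$
where $\mathcal N$ is negligible in $L^2(\mathcal S)$.

By (4.3), the period of $q$ is
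$$\mathcal T(e,J)=\partial_E\int_0^{2\pi}\mathsf p\,dq=\epsilon^{-m/2}\int_0^{2\pi}\frac{\partial_1Y}{2\sqrt{\hat e+w}}\,dq .$$
Translate $q$ by $q_s(J)$ in this integral, so that $|\partial_Jw|\le Cw$. Differentiation under the integral then gives, on $\mathcal S$,
$$|\partial_e\mathcal T|\ge c\,\epsilon^{-m/2}/r,\qquad |\partial_J\mathcal T|\le C\epsilon^{-m/2}\log(1/r).$$
All higher derivatives are bounded by powers of $1/r$.

We have $\partial_E\Theta=\partial_e\mathcal T\,\nabla K-\partial_J\mathcal T$. Differentiating (4.7) in $E$ therefore yields
$$Du^-=(\partial_e\mathcal T)^{-1}\big(\partial_Eu^+-\partial_Eu^-+\partial_J\mathcal T\cdot\partial_\phi u^--\partial_E\mathcal N\big),$$
where the derivatives of $u^-$ are evaluated at $\phi+\Theta$. We multiply by a test function and integrate the last term by parts. The same argument applies with $u^+$ and $u^-$ exchanged. For every $\varphi\in H_0^1(\mathcal S)$ we get
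$$
\Big|\int\varphi\,Du^\pm\Big|\lesssim r\log(1/r)\,\|\varphi\|+O(\delta^\infty)\|\varphi\|_{H^1}. \tag{4.8}
$$

**Step 4.** The trace on the separatrix is nearly independent of $\phi$.

Let $\gamma=u^-|_{e=0}$. Write $\gamma_n(J)$ for its Fourier coefficients in $\phi$, and put $g=\gamma_0$. The trace theorem and the Cauchy–Schwarz inequality in $e$ give
$$
\|\gamma\|_{H^{1/2}}\lesssim1,\qquad \Big\|\sup_{|e|\le s}|u^--\gamma|\Big\|_{L^2(dJ\,d\phi)}\lesssim\sqrt s\quad(s\le h). \tag{4.9}
$$
In (4.8) take $\varphi=r^{-1}\zeta(e/r)\chi(J)\exp(-\mathrm i\,n\cdot\phi)$, where $\zeta$ is a smooth probability density on $(1,3)$. Together with (4.9), this gives $\|(n\cdot\nabla K)\gamma_n\|_{H^{-1}}\lesssim|n|r^{1/3}$. Interpolation with $H^{1/2}$ gives
$$\|(n\cdot\nabla K)\gamma_n\|\lesssim|n|r^{1/9}.$$

By (4.2), the set $\{|n\cdot\nabla K|\le s\}$ has measure $\lesssim s$, uniformly in $n\ne0$. Splitting at $s=r^{1/18}$, we find $\|\gamma_n\|_{L^1}\lesssim|n|r^{1/36}$. By (4.9), the modes with $|n|>N$ have total $L^2$ norm $\lesssim N^{-1/2}$. The choice $N=r^{-1/(72d)}$ gives
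$$
\|\gamma-g\|_{L^1}\lesssim r^{c}. \tag{4.10}
$$

**Step 5.** An integral identity on the lobes.

Let $\chi_1$ decrease smoothly from $1$ to $0$ on $[1,2]$, and let $\chi_2$ increase smoothly from $0$ to $1$ on $[2,3]$. Both are constant on either side of these intervals. Define
$$\Lambda=\chi_1(e/r)\,\chi_2(e'/r),\qquad \mathcal A(J)=\iint\Lambda\,de\,d\phi .$$
Thus $\Lambda$ is a smoothed indicator of the orbits that the bump pushes across the separatrix. Where $\Lambda\ne0$ we have $e<2r<e'$. So there $|e|\lesssim\delta$, and the segment meets $\operatorname{supp}G$.

By (4.4), $\partial_ee'\ge1/2$, and hence $\int r^{-1}\chi_2'(e'/r)\,de\le2$. By (4.5) and moderateness, $\kappa\gtrsim1$ on a set of $\phi$ of measure $\gtrsim1$, for all the values of $e$ concerned. For those $\phi$, $\Lambda=1$ on an $e$-interval of length $\gtrsim\delta$. Therefore
$$
\mathcal A\gtrsim\delta,\qquad|\nabla\mathcal A|\lesssim\delta . \tag{4.11}
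$$

Let $V_0(J)$ be a vector field with $V_0\cdot\nabla K=0$ and $\|V_0\|_{C^1}\lesssim1$. Suppose first that it is supported in a ball of radius $h$. By (S), we can cut each coordinate circle of $\mathbb T^{d-1}$ away from the relevant labels. This gives $\hat\phi:\mathbb T^{d-1}\to\mathbb R^{d-1}$, bounded in $C^1$, with $\partial_\phi\hat\phi=\mathrm{Id}$ near the support of $\Lambda$ over this ball. Put
$$\psi=\frac{\delta}{\mathcal A}\,V_0\cdot\hat\phi .$$
By (4.11), $\|\psi\|_{C^1}\lesssim1$. We evaluate $\int u^-\{\psi,\Lambda\}$ in two ways.

*First evaluation.* Integration by parts gives
$$\int u^-\{\psi,\Lambda\}=-\int\frac{\psi\chi_2\chi_1'}{r}\{u^-,e\}-\int\frac{\psi\chi_1\chi_2'}{r}\{u^-,e'\}.$$
Both coefficients have $L^2$ norm $\lesssim r^{-1/2}$ and $H^1$ norm $\lesssim r^{-2}$. The first integral is estimated by (4.8) for $u^-$.

In the second integral, (4.6) and an integration by parts let us replace $u^-$ by $u^+\circ\sigma$ at negligible cost. Since $\{u^+\circ\sigma,e'\}=\{u^+,e\}\circ\sigma$, we can then change variables and apply (4.8) for $u^+$. We obtain
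$$
\Big|\int u^-\{\psi,\Lambda\}\Big|\lesssim r^{1/3}=\delta^2 . \tag{4.12}
$$

*Second evaluation.* On the support of $\Lambda$ we have $\{\psi,e\}=0$. Hence
$$\{\psi,\Lambda\}=\delta\,r^{-1}\chi_1\chi_2'\,\{\psi,\kappa\},\qquad \sup_{J,\phi}\int|\{\psi,\Lambda\}|\,de\lesssim\delta .$$
By (4.9) and (4.10), replacing $u^-$ by $g(J)$ in (4.12) costs $\lesssim\delta(\sqrt\delta+r^c)$. Moreover,
$$\{\psi,\Lambda\}=\operatorname{div}_J(\Lambda\partial_\phi\psi)-\operatorname{div}_\phi(\Lambda\partial_J\psi),$$
so $\iint\{\psi,\Lambda\}\,dE\,d\phi=\delta\operatorname{div}V_0$. Dividing by $\delta$, we conclude that
$$
\Big|\int g\operatorname{div}V_0\,dJ\Big|\lesssim\sqrt\delta+r^c=O(\epsilon^\infty). \tag{4.13}
$$
A partition of unity with $O(h^{1-d})$ members removes the restriction on the size of the support of $V_0$.

**Step 6.** Passage to the limit.

Let $\langle\cdot\rangle$ denote the average over $\phi$. We have
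$$\big\|\partial_p\mathcal H\,\partial_q\langle\rho_\epsilon\rangle-\partial_q\mathcal H\,\partial_p\langle\rho_\epsilon\rangle\big\|\lesssim\delta .$$
Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $\ell^TM(I-I_0)\,\partial_q\langle\rho\rangle=0$. Hence $\langle\rho\rangle=\bar\rho$ near $\Pi\cap\mathcal D$.

The function $g$ is the average over $\mathcal Q_-$ of $\langle\rho_\epsilon\rangle$ on the graph $p=\mathsf p(K(J),J,q)$. This graph tends uniformly to $\Pi$, and $\|\partial_p\rho_\epsilon\|\le C$. Therefore $g$ converges weakly in $L^2$ to the trace of $\bar\rho$ on $\Pi$.

Let $V\perp\varpi$ be constant and let $\chi(J)$ be a test function. Take $V_0$ to be $\chi$ times the orthogonal projection of $V$ onto $(\nabla K)^\perp$. By (4.2), $V_0\to\chi V$ in $C^1$, and (4.13) yields
$$\int\bar\rho|_\Pi\;V\cdot\nabla\chi\,dJ=0 .$$
These $V$ are exactly the directions in $\Pi$ along which $\omega\cdot I$ is constant. ∎

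### 4.3 Consequences

**Corollary 4.1.** *In Theorem 4.1, suppose also that $\Sigma$ is not a multiple of the identity and that $\log(1/\mu_k)=\beta_k^{-o(1)}$, as in example 2) of Section 2. Then for generic $f$, the sequence $Z_n/\sqrt{\beta_n}$ has no limit in distribution.*

*Proof.* Objectives that are polynomial near $0$ and have Diophantine $\omega$ are dense in $\mathcal F$. For such an objective, the exponential normal form estimate of [18] gives, on each ball, symplectic maps $\Phi_\epsilon\to\mathrm{id}$ in $C^1$ for which $H\circ\Phi_\epsilon$ is a function of $I$ up to a $C^1$ error $O(\exp(-\epsilon^{-c}))$. This error is $o(\mu_n)$, so (1.2) holds by Lemma 3.1.

If $f\in\mathcal R$ had a limit law, then (4.1) would identify it as $N(0,W^*)$, while Theorem 4.1 identifies it as $N(0,W^{\rm eq})$. These laws differ for generic $f$. ∎

**Remark 4.1.** The perturbations in the proof of Theorem 4.1 leave the eigenvectors of $A$ unchanged. Hence the theorem also holds within the class of objectives whose Hessian at $0$ is diagonal. Take bounded i.i.d. noise with a diagonal, non-scalar $\Sigma$, and the schedule in example 3). The hypotheses of [1, Theorem 4.3] hold, including $A\Sigma=\Sigma A$. Yet (1.2) fails for generic $f$ in this class.

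**Remark 4.2.** The two covariances can be far apart. If $\Sigma=A$, as in a well-specified likelihood model, the position block of $W^*$ is $\frac12\mathrm{Id}$. That of $W^{\rm eq}$ is $\frac{\operatorname{tr}A}{2d}A^{-1}$.

## 5 Conclusion

Under (A1)–(A4) and for non-scalar noise covariance, we have determined when linearization gives the limit law of momentum SGD for a generic objective. It does so for all schedules in dimensions one and two, and exactly for polynomial schedules in higher dimensions.

The negative result is generic in the sense of Baire category, and it does not estimate the number of iterations at which the effect appears. We have not decided whether convergence to the equipartition law actually occurs under logarithmic cooling. The behavior of analytic objectives in that regime also remains open.

## 6 Appendix: Proofs of the remaining lemmas

### 6.1 Proof of Lemma 2.3

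We combine a Wasserstein CLT on blocks, as in [19], with a generalized coupling [20]. A related way of converting local Wasserstein errors into entropy bounds appears in [21].

**Step 1.** Moments and localization.

Put $V_k=f(x_k)+\frac12|v_k|^2+\frac12\mu_kx_k\cdot v_k$, which is comparable to $|Z_k|^2$ for large $k$. With $(x,v)=Z_{k-1}$, Taylor's formula, (A1) and (A2) show that its conditional mean increment is
$$-\tfrac12\alpha_k\mu_k\big(|v|^2+x\cdot\nabla f(x)\big)+o(\alpha_k\mu_k)|Z_{k-1}|^2+O(\alpha_k^2).$$
For large $k$ this is at most $-c\alpha_k\mu_kV_{k-1}+C\alpha_k\mu_k\beta_k$. Dividing by $\beta_k$ and using (A2) gives $\mathbb EV_k\le C\beta_k$. Itô's formula for the same function gives $\mathbb E|z_t|^2\le C$.

In the rest of this proof, constants may depend on $T$. On a window, $V_k+C\sum_{k<i\le n}\alpha_i^2$ is a nonnegative supermartingale with mean $O(\epsilon^2)$. So with probability $1-O(\epsilon^2)$, all $y_k$ in the window lie where $\iota$ is the identity. We may therefore replace $\xi(x,s)$ by the bounded field $\xi(\iota(x),s)$ on the window.

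**Step 2.** A Wasserstein CLT.

Let $\eta_k$ be independent and centered, with $|\eta_k|\le L\le1$. Suppose $S=\sum\eta_k$ has identity covariance, and let $N$ be an independent standard normal vector. We claim that
$$
W_2(S,N)\le CL . \tag{6.1}
$$
The argument is that of Bonis [22]. With $F_t=S+\sqrt tN$, the inequality of Otto and Villani [23] along the Ornstein–Uhlenbeck flow reads
$$W_2(S,N)\le\int_0^\infty\frac{\big\|\mathbb E[S-N/\sqrt t\mid F_t]\big\|_{L^2(\mathbb P)}}{2(1+t)^{3/2}}\,dt .$$
The range $t\le L^2$ contributes $O(L)$.

For $t\ge L^2$, take independent copies $\eta_k'$, and put $\Delta_k=\eta_k'-\eta_k$ and
$$Y_k=\Delta_k\big(\exp(\Delta_k\cdot N/\sqrt t-|\Delta_k|^2/2t)-1\big).$$
Exchangeability gives $\mathbb E[\Delta_k(\varphi(F_t+\Delta_k)+\varphi(F_t))]=0$ for bounded $\varphi$. Shifting $N$, we deduce $\mathbb E[\sum Y_k\mid F_t]=2\mathbb E[S\mid F_t]$.

Given $N$, the $Y_k$ are independent, and $\sum\mathbb E|Y_k|^2\le CL^2/t$. Expand $\sum\mathbb E[Y_k\mid N]$ in Hermite polynomials. The first term is $2N/\sqrt t$, the second vanishes by symmetry of $\Delta_k$, and the remainder has norm at most $CL^2t^{-3/2}$. The numerator in the integral is thus at most $C(Lt^{-1/2}+L^2t^{-3/2})$, which proves (6.1).

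**Step 3.** One block.

Split the window into blocks of duration between $1$ and $2$ in the time $t$. Start the rescaled recursion $Z_k/\epsilon$ at $z$. Within a block, it differs from the noiseless recursion by $O(\sqrt\mu)$ in $L^4$.

We have $|\nabla^3U|\le C\epsilon$, and the rescaled noise field is $C\epsilon$-Lipschitz. So, up to an $L^2$ error $O(\epsilon\mu)$, the endpoint is the noiseless endpoint plus
$$\sum_k\epsilon^{-1}\alpha_k\,R_k\,\xi(\iota(\epsilon\bar y_{k-1}),s_k).$$
Here $\bar y_{k-1}$ is the noiseless query point, and $R_k$ is the bounded matrix giving the linear response to a velocity kick at step $k$.

The summands are independent and of size $O(\epsilon\mu)$. A short time $s$ before the end of the block, the position part of $R_k$ is $s\,\mathrm{Id}+O(s^2+\alpha_k)$, and its velocity part is $\mathrm{Id}+O(s)$. Hence the covariance of the sum lies between $c\mu\,\mathrm{Id}$ and $C\mu\,\mathrm{Id}$.

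The same expansion holds for Gaussian noise with the same conditional covariance. By (6.1), the two endpoints are within $C\epsilon\mu$ in $W_2$. The Gaussian recursion is an Euler-type scheme for (2.2). By Gronwall's lemma, its $L^2$ error is at most
$$C\big(\alpha_n(1+|z|)+\sqrt{\alpha_n\mu}\big)\le C\epsilon\mu(1+|z|).$$
So the recursion and the diffusion, both started at $z$, can be coupled with endpoint error at most $C\epsilon\mu(1+|z|)$ in $L^2$.

**Step 4.** Joining the blocks.

On each block, let $\tilde z$ solve (2.2) from the current state of the recursion, coupled to it as in Step 3. We reveal the recursion only at the end of the block, so the driving process remains a Brownian motion. By Step 1, the jumps of $\tilde z$ between blocks are $O(\epsilon\mu)$ in $L^2$.

Let $z'$ start at $z_0$ and solve (2.2) with the same Brownian motion and the additional velocity drift
$$\mathsf u=\nabla U(x')-\nabla U(\tilde x)+(\mu(t)-1)(v'-\tilde v)-(x'-\tilde x).$$
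Within blocks, $\Delta=z'-\tilde z$ satisfies
$$d\Delta_x=\Delta_v\,dt,\qquad d\Delta_v=-(\Delta_x+\Delta_v)\,dt+O(\epsilon\sqrt\mu\,|\Delta|)\,dB_t .$$
This contracts in mean square for a fixed quadratic norm. Including the jumps and the initial error, we get $\mathbb E|\Delta_t|^2\le C\mu^2(\epsilon^2+e^{-ct})$.

The window has duration $O(1/\mu)$. By Girsanov's theorem, the relative entropy of the law of $z'$ with respect to that of $z$ is at most
$$C\mu^{-1}\int\mathbb E|\Delta_t|^2dt\le C(\epsilon^2+\mu)\to0 .$$
Inside each block, $\tilde z$ and the recursion are within $O(\sqrt\mu)$ in $L^2$. Pinsker's inequality completes the proof. ∎

### 6.2 Proof of Lemma 2.4

We use a hypocoercive functional [24] and Nash's inequality. The density solves
$$\partial_t\rho=-X_H\rho+\mu(t)\nabla_v\cdot\big(v\rho+\tfrac12\Sigma_t\nabla_v\rho\big).$$
The initial density and the coefficients are smooth in space, so the following energy estimates are justified by the usual cutoff argument.

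Put $\mathcal G=\|\nabla_x\rho\|^2+\langle\nabla_x\rho,\nabla_v\rho\rangle+\|\nabla_v\rho\|^2$. Differentiating the equation in $v$ produces the source $-\nabla_x\rho+\mu(t)\nabla_v\rho$. Differentiating in $x$ produces $\nabla^2U\,\nabla_v\rho+\frac12\mu(t)\nabla_x\Sigma_t:\nabla_v^2\rho$. The last term is absorbed by the dissipation $c\mu(t)\|\nabla_v\nabla\rho\|^2$. For large $n$ we obtain
$$\frac d{dt}\|\rho\|^2\le\mu(t)\big(d\|\rho\|^2-c\|\nabla_v\rho\|^2\big),\qquad \frac d{dt}\mathcal G\le-\tfrac12\|\nabla_x\rho\|^2+C\|\nabla_v\rho\|^2 .$$

Take a slow-time interval of length at most two, and let $\mu_*$ be a value of $\mu(t)$ on it. Put $\mathcal E=\|\rho\|^2+c_0\mu_*\mathcal G$ with $c_0$ small. Nash's inequality in $\mathbb R^{2d}$ is $\|\rho\|^{2+2/d}\le C\|\nabla\rho\|^2$. It gives
$$\frac{d\mathcal E}{d\tau}\le C-c\|\nabla\rho\|^2\le C-c\min\{\mathcal E^{1+1/d},\ \mathcal E/\mu_*\}.$$
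At the start of the window, $\mathcal E\le\mu^{-C}$ because of the Gaussian smoothing. Since $\mu_*\log(1/\mu)\to0$, the last inequality brings any such value below a fixed constant within one unit of slow time, and keeps it there. We repeat this along the window. Integrating the first inequality then proves the lemma. ∎

### 6.3 Proof of Lemma 3.1

**Step 1.** An almost invariant density.

Compose $Q_n$ with compactly supported approximations of the normalized exponential, and let the supports grow slowly. This gives Lipschitz functions $\pi_n\ge0$ such that:

- $\pi_n\to\pi$ uniformly and in $L^1$;
- $v\pi_n\to v\pi$ and $\nabla\pi_n\to\nabla\pi$ in $L^2$;
- $\|X_H\pi_n\|_{L^1}=o(\mu)$.

Fix $\varphi\in C_c^\infty$ with $|\varphi|\le1$, and take windows of length $T\ge4$. Let $u_t(z)=\mathbb E[\varphi(z_{t_n})\mid z_t=z]$. Then $|u|\le1$, and the $L^2$ energy estimate for the backward equation gives $\int\|\nabla_vu\|^2d\tau\le C_{T,\varphi}$.

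For $w=u$ or $w=u^2$, the backward equation yields
$$
\frac d{d\tau}\int w\pi_n=\frac1{\mu(t)}\int wX_H\pi_n+\int\nabla_vw\cdot\big(v\pi_n+\tfrac12\Sigma_t\nabla_v\pi_n\big)+\mathcal I_w . \tag{6.2}
$$
Here $\mathcal I_u=0$ and $\mathcal I_{u^2}=\int(\nabla_vu)^T\Sigma_t\nabla_vu\,\pi_n$.

The first term of (6.2) is $o(1)$. The vector in the second term converges in $L^2$ to $\frac12(\Sigma-\bar\Sigma)\nabla_v\pi$. The divergence of this limit is $\pi$ times a combination of products $v_iv_j$ with $i\ne j$. Since $\omega_i\ne\omega_j$, it equals $X_{H_0}\chi$, where $\chi$ is $\pi$ times a quadratic polynomial.

We have $X_H\chi\to X_{H_0}\chi$ in $L^1$, and the backward equation gives
$$\int wX_H\chi=\frac d{dt}\int w\chi+O\big(\mu(t)(1+\|\nabla_vu\|^2)\big).$$
Integrate this against $\mu(t)dt$, using that $\mu(t)$ has total variation $O_T(\mu)$. It follows that the second term of (6.2) has integral $o(1)$, uniformly over subintervals. Therefore
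$$
\int u_t\pi=\int\varphi\pi+o(1),\qquad\iint|\nabla_vu|^2\pi_n\,dz\,d\tau\le C+o(1), \tag{6.3}
$$
with $C$ independent of $T$.

**Step 2.** Loss of memory.

By (6.3), Lemma 2.4 and Markov's inequality, there is a time $t_*$ in the window such that
$$\|\rho_{t_*}\|_{H^1}\le C,\qquad\int_{t_*}^{t_*+1}\!\!\int|\nabla_vu|^2\pi_n\,dz\,dt\le C/T .$$
Given any subsequence, pass to a further one along which $u_{t_*}\to u_\infty$ weak-$*$ and $\rho_{t_*}\to\rho_\infty$ in $L^1$. The second convergence follows from Rellich's theorem and the moment bound.

Let $S_s$ be the linear flow of $H_0$. The backward equation gives $u_{t_*+s}\to u_\infty\circ S_{-s}$ weak-$*$. This flow preserves $\pi$, and the images of the velocity subspace under $S_{-s}$, $0\le s\le1$, span $\mathbb R^{2d}$. Lower semicontinuity and the Gaussian Poincaré inequality give
$$\operatorname{Var}_\pi(u_\infty)\le C\int|\nabla u_\infty|^2\pi\le C/T .$$
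By (6.3), $\int u_\infty\pi=\int\varphi\pi$.

Finally, $\mathbb E\varphi(z_{t_n})=\int u_{t_*}\rho_{t_*}\to\int u_\infty\rho_\infty$. Split this integral at $|z|=R$, and use the $L^2$ and moment bounds on $\rho_\infty$. Together with Lemma 2.3, this gives
$$\limsup_n\Big|\mathbb E\varphi(Z_n/\sqrt{\beta_n})-\int\varphi\pi\Big|\le\frac{C_R}{\sqrt T}+\frac C{R^2}.$$
Let $T\to\infty$ and then $R\to\infty$. ∎
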